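# Fil-D²P: Differentially Private Decentralized Learning with the Optimal Rate of Noise Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyn-D²P [Zhu et al., 2025] learns over time-varying directed networks with exponentially decaying clipping bounds and Gaussian noise. We ask how fast the noise can decay under a given Gaussian differential privacy (GDP) budget. We find the answer, constant included, for smooth interpolating problems that satisfy a restricted secant inequality. Consider $n$ nodes with $J$ samples each, budget $\mu$, dimension $d$, condition number $\kappa$ and initial distance $R$. The smallest root mean squared error of any private protocol is

$$Re^{-(1+o(1))T^*},\qquad T^*=\frac{nJ^2\mu^2}{2(d+2)\kappa^2}.$$

For convex losses and $d\ge\log(2+T^*)$, our bounds on the error itself agree up to an absolute constant. The optimum is attained by push-sum with exponentially decaying noise when each sample is clipped at its own unspent privacy budget. With clipping bounds fixed in advance, the exponent can grow only linearly in $J$.

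## 1 Introduction

In decentralized learning, $n$ nodes that communicate only with their neighbors jointly solve

$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1J\sum_{j=1}^Jf_i(x;j),\tag{1}$$

where $f_i(\cdot;j)$ is the loss of sample $j$ at node $i$. The usual way to protect the samples is to clip their gradients and add Gaussian noise.

Zhu et al. [2025] observed that gradients shrink during training. Their method Dyn-D²P therefore lowers the clipping bound and the noise exponentially. The total decay factor is a constant in their analysis and is chosen by grid search in their experiments. When the gradients vanish at the solution, however, this factor governs the final accuracy. Slow decay leaves unnecessary noise, while fast decay freezes the iterates before they arrive. This leads to our question: *What is the fastest noise decay that a given privacy budget can sustain, and which clipping rule sustains it?*

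We make three contributions.

- We analyze Fil-D²P, which keeps the communication and the exponential noise schedule of Dyn-D²P but clips with the individual privacy filter of Feldman and Zrnic [2021]. On convex interpolating problems its error is at most $90Re^{-T^*}$. Theorem 1 also covers non-convex and non-interpolating losses under a restricted secant inequality, with no clipping bias term.
- We prove that every private protocol has error at least $Re^{-T^*-1}(2+T^*)^{-2/d}$ (Theorem 2). The two theorems also give the exact leading term of the sample complexity at every confidence level (Corollary 2).
- We show that with predetermined clipping bounds the exponent is at most $(1+o(1))\sqrt nJ\mu/\kappa$, whatever the schedule (Theorem 3).

## 2 Preliminary and Related Work

**Differential privacy.** Two local datasets are *adjacent* if one is obtained from the other by replacing one loss with the zero function. Under this convention, clipping at $C$ gives sensitivity $C$, as in Dyn-D²P. We write $\Phi$ for the standard normal distribution function.

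**Definition 1** (GDP [Dong et al., 2022]). Two distributions are *$\mu$-close* if they are the images of $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$ under one randomized map. Equivalently, at every level, testing between them is at least as hard as testing between these Gaussians.

**Definition 2** (Private protocol). In a *protocol*, the nodes take finitely many turns. Each message lies in a standard Borel space and is drawn from a Borel kernel that depends on the sender's data and on earlier messages. The output is a function of the transcript. The protocol is *$\mu$-GDP* if, for every node and every rule by which the others generate their messages, any two adjacent datasets at that node give $\mu$-close transcripts.

Privacy must hold for all datasets, including those that violate our utility assumptions. A trusted curator corresponds to $n=1$.

**Private optimization under interpolation.** The closest result is due to Asi et al. [2022]. They study convex interpolating problems with quadratic growth and shrink the domain and the Lipschitz bound in stages. Under $(\epsilon,\delta)$-DP, the privacy term of their error has exponent $\tilde\Theta\big(J\epsilon/(\kappa\sqrt{d\log(1/\delta)})\big)$. For $n=1$ and $\epsilon\le1$, taking $\mu\asymp\epsilon/\sqrt{\log(1/\delta)}$ makes our exponent of the order of the square of this ratio. Their guarantee concerns population loss and also has statistical terms, whereas ours concerns (1).

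Shrinking radii are also used for private means and geometric medians [Biswas et al., 2020; Haghifam et al., 2024]. There, localizing from radius $R$ to radius $r$ costs about $\sqrt{d\log(R/r)}/\mu$ samples, up to constants and further logarithms. Packing arguments give lower bounds of this order [Bun and Steinke, 2016]. We are not aware of an earlier result with the sharp constant, even for means.

**Dynamic noise and individual accounting.** The exponential schedules of Dyn-D²P come from Du et al. [2021]. Hong et al. [2022] and Biccari and Song [2026] optimize predetermined budget allocations. Clipping a sample at its remaining budget is due to Feldman and Zrnic [2021]. GDP versions of such accounting were proved by Smith and Thakurta [2022] and Koskela et al. [2023]. Our contribution is to show that this rule, with the right step size and noise decay, is exactly optimal.

**Feedback coding.** Our analysis was guided by the code of Schalkwijk and Kailath [1966], in which stochastic approximation attains the capacity of a Gaussian channel. Wyner [1968] studied that code under a hard energy limit. Here a sample's privacy budget plays the role of energy.

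## 3 Algorithm Development

**Network model.** At iteration $k$, node $i$ hears from node $j$ when the entry $P^k_{ij}$ of a predetermined nonnegative matrix is positive.

**Assumption 1** (Mixing matrix). Each $P^k$ is column-stochastic with positive diagonal. Its nonzero entries are at least some $\omega>0$.

**Assumption 2** ($B$-strong connectivity). For every $l\ge0$, the union of the graphs at iterations $lB,\dots,(l+1)B-1$ is strongly connected.

Let $\mathrm{Clip}(g;C)$ be the projection of $g$ onto the ball of radius $C$ around the origin. Algorithm 1 communicates as in stochastic gradient push [Assran et al., 2019].

---

**Algorithm 1: Fil-D²P**

**Initialization:** budget $\mu$, step size $\gamma$, noise levels $\sigma_0,\dots,\sigma_{K-1}$, and $x_i^0=z_i^0=x^0$, $w_i^0=1$, $b_{ij}^0=\mu^2$.

For $k=0,\dots,K-1$, node $i$ does the following.

1. For each $j$, set $C_{ij}^k=J\sigma_k\sqrt{b_{ij}^k}$ and $g_{ij}^k=\mathrm{Clip}(\nabla f_i(z_i^k;j);C_{ij}^k)$.
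2. For each $j$, set $b_{ij}^{k+1}=b_{ij}^k-\|g_{ij}^k\|^2/(J\sigma_k)^2$.
3. Set $g_i^k=\frac1J\sum_jg_{ij}^k$ and draw $\xi_i^k\sim\mathcal N(0,I_d)$.
4. Set $x_i^{k+1/2}=x_i^k-\gamma(g_i^k+\sigma_k\xi_i^k)$ and send $(x_i^{k+1/2},w_i^k)$ to the out-neighbors.
5. Set $x_i^{k+1}=\sum_jP_{ij}^kx_j^{k+1/2}$, $w_i^{k+1}=\sum_jP_{ij}^kw_j^k$ and $z_i^{k+1}=x_i^{k+1}/w_i^{k+1}$.

---

**Clipping at the unspent budget.** The counters $b_{ij}^k$ never leave node $i$. They ensure that on every run

$$\sum_{k=0}^{K-1}\frac{\|g_{ij}^k\|^2}{(J\sigma_k)^2}\le\mu^2\qquad\text{for all }i,j.\tag{2}$$

A sample can therefore respond strongly to a rare excursion of the iterate, and it pays for that response only when the excursion occurs.

**Full local batches.** Dyn-D²P draws one sample per step and uses a central limit approximation for accounting. We use full local batches so that the privacy guarantee is exact.

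## 4 Theoretical Analysis

All proofs are in the Appendix.

**Proposition 1** (Privacy guarantee). Algorithm 1 is $\mu$-GDP for arbitrary differentiable losses.

**Assumption 3** ($L$-smoothness). Every $f_i(\cdot;j)$ has an $L$-Lipschitz gradient.

**Assumption 4** (Restricted secant inequality). The set $X^*$ of minimizers of $f$ is nonempty. For some $\lambda\in(0,L]$, every $x$ has a nearest point $x^*\in X^*$ with

$$\langle\nabla f(x),x-x^*\rangle\ge\lambda\|x-x^*\|^2 .$$

Write $D(x)$ for the distance from $x$ to $X^*$. Assumption 4 allows non-convex $f$, and it holds for convex $f$ with $f-\min f\ge\lambda D^2$. Let $R\ge D(x^0)$, and let $\zeta$ bound every $\|\nabla f_i(\cdot;j)\|$ on $X^*$. The problem is *interpolating* if $\zeta=0$. Put

$$\kappa=L/\lambda,\qquad M=\sqrt nJ\mu,\qquad \mathrm{Err}=\max_iD(z_i^K).$$

**Theorem 1** (Model utility). Let Assumptions 1–4 hold. Fix $p>0$ and $r\in(0,R)$, and set

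$$T=\log(R/r),\qquad\alpha=2(1+p/d),\qquad H=\log(1+M/\sqrt d).$$

If $\zeta=0$ and all losses are convex, set $H=0$ instead. Suppose that

$$M\ge\kappa\sqrt{2(d+p)(T+H)}+\alpha\sqrt{\frac d2}\,\frac{\zeta}{\lambda r}.\tag{3}$$

Run Algorithm 1 with

$$h=\frac TK,\qquad\gamma=\frac{\alpha h}{\lambda},\qquad\sigma_k=\frac{\lambda R}{\alpha}\sqrt{\frac n{dh}}\;e^{-kh}.\tag{4}$$

Then, for all $K\ge K_0$,

$$\mathbb E[\mathrm{Err}^p]\le3\left(30\sqrt{1+p/d}\;r\right)^p.$$

Here $K_0$ is polynomial in $d,p,n,\kappa,M$ and $\Psi/(1-q)$, where $\Psi$ and $q$ are the network constants of Lemma 1.

**Remark 1** (No clipping bias). Take $p=2$ and $\eta\in(0,1)$. Allot $(1-\eta)M$ to the first term of (3) and $\eta M$ to the second. This gives

$$\sqrt{\mathbb E[\mathrm{Err}^2]}\le90\max\left\{Re^{H-(1-\eta)^2T^*},\ \frac{5\zeta\sqrt d}{\eta\lambda\sqrt nJ\mu}\right\},$$

where the nodes simply output $x^0$ if the maximum is at least $R$. The second term is the familiar strongly convex rate [Bassily et al., 2014], with the gradient bound needed only on $X^*$. Since $\|\nabla f\|\le LD$, gradient norms are controlled as well. The topology affects only $K_0$.

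For the lower bounds, assume that $J/\kappa$ is an integer. For $\|\theta-x^0\|\le R$, let $\mathcal D_\theta$ be the dataset in which every node has $J/\kappa$ losses equal to $\frac L2\|x-\theta\|^2$ and all other losses equal to zero. This problem is convex and interpolating, with $f(x)=\frac\lambda2\|x-\theta\|^2$.

**Theorem 2** (Lower bound for all protocols). Let $\hat x$ be the output of a $\mu$-GDP protocol.

(i) For every $p>0$, with $T_p=M^2/(2(d+p)\kappa^2)$,

$$\sup_\theta\big(\mathbb E_{\mathcal D_\theta}\|\hat x-\theta\|^p\big)^{1/p}\ge Re^{-T_p-1}(2+T_p)^{-2/d}.$$

(ii) If $t>0$ and $\Pr_{\mathcal D_\theta}(\|\hat x-\theta\|>Re^{-t})\le\delta$ for all $\theta$, then

$$M/\kappa\ge\Phi^{-1}(1-e^{-dt})+\Phi^{-1}(1-\delta).$$

**Corollary 1** (Optimal error). Let $\mathcal R$ be the minimax root mean squared distance to $X^*$ of $\mu$-GDP protocols over interpolating problems with convex losses that satisfy Assumptions 3 and 4. Then

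$$e^{-1}(2+T^*)^{-2/d}\le\frac{\mathcal R}{Re^{-T^*}}\le90.$$

Without convexity, the same holds with $90$ replaced by $90(1+\kappa\sqrt{6T^*})$.

**Corollary 2** (Optimal sample complexity). Fix $\kappa$ and let $t\to\infty$. On interpolating problems satisfying Assumptions 3 and 4, the threshold for reaching distance $Re^{-t}$ with probability $1-\delta$ is

$$\sqrt nJ\mu=(1+o(1))\,\kappa\left(\sqrt{2dt}+\sqrt{2\log(1/\delta)}\right),$$

uniformly in $d$ and $\delta\le1/2$.

**Remark 2** (Scope of the constants). The lower bounds concern GDP, not a single pair $(\epsilon,\delta)$. If adjacency allows replacing a loss by any other loss, Algorithm 1 is $2\mu$-GDP and Theorem 2 still holds. In that model we determine the exponent within a factor of four.

We now turn to clipping bounds fixed in advance. A *scheduled method* chooses deterministic $C_k,\sigma_k>0$ with $\sum_kC_k^2/(J\sigma_k)^2\le\mu^2$. At iteration $k$, node $i$ averages its $J$ gradients, each clipped at $C_k$, at any point determined by earlier iterations. Calling this average $g_i^k$, the output is

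$$\hat x=x^0-\sum_{k,i}a_{ki}(g_i^k+\sigma_k\xi_i^k)$$

for deterministic scalars $a_{ki}$. This includes every node's model in the full-batch general form of Dyn-D²P, also with varying step sizes, momentum or iterate averaging.

**Theorem 3** (Limit of predetermined clipping). Let $\nu=M/\kappa\ge1$ and $\|\theta-x^0\|=R$. Every scheduled method satisfies

$$\big(\mathbb E_{\mathcal D_\theta}\|\hat x-\theta\|^2\big)^{1/2}\ge\frac R{10\nu}\exp\left(-\nu-\sqrt{1+2\nu}\right).$$

**Remark 3** (Separation). The optimal exponent is $\nu^2/(2(d+2))$, while a schedule achieves at most $(1+o(1))\nu$. The two separate once $\nu\gg d$. For $\kappa=1$, Theorem 3 also covers the original one-sample Dyn-D²P. Indeed, all samples of $\mathcal D_\theta$ then coincide, and its accountant implies the budget constraint above because $e^x-1\ge x$.

## 5 Conclusion

On interpolating problems with a restricted secant inequality, noise and error can decay by the factor $e^{(1+o(1))T^*}$, and no private protocol reduces the error faster. Exponential noise decay attains this limit when samples are clipped at their unspent budgets. Our assumptions are stronger than the general non-convex setting of Zhu et al. [2025]. We have not optimized the number of iterations or evaluated the method experimentally.

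# Appendix

## A Proof of Theorem 1

Throughout, $\Pi$ denotes a quantity bounded by a fixed polynomial in $d,p,n,\kappa,M,\Psi/(1-q)$. It may change from line to line. By (3), $T+H\le M^2$. We take $h\le1/\Pi$ whenever needed, which is what $K\ge K_0$ provides.

Let $\mathcal F^k$ be generated by the noise of iterations $0,\dots,k-1$. Let $\bar x^k$ and $\bar g^k$ be the averages of $x_i^k$ and $g_i^k$ over the nodes. Define

$$R_k=Re^{-kh},\qquad Y_k=\frac{D(\bar x^k)}{R_k},\qquad\Delta_k=\max_i\frac{\|z_i^k-\bar x^k\|}{R_k},\qquad\beta=h^{1/5}.$$

Then $R_K=r$ and $\gamma\sigma_k=R_k\sqrt{nh/d}$. Column-stochasticity gives

$$\bar x^{k+1}=\bar x^k-\gamma\bar g^k-R_k\sqrt{h/d}\;\xi^k,\qquad\xi^k=n^{-1/2}\sum_i\xi_i^k\sim\mathcal N(0,I_d).\tag{5}$$

Write $\Xi_k=\sum_{s=k}^{K-1}R_s\sqrt{h/d}\,\xi^s$ for the remaining noise, and let $p'=\max\{p,1\}$. We have $h\sum_{s\ge k}R_s^2\le R_k^2$. Hence (2) with Cauchy–Schwarz, and the moments of the chi-square distribution, give

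$$\gamma\sum_{s\ge k}\|\bar g^s\|\le\frac M{\sqrt d}R_k,\qquad\big(\mathbb E\|\Xi_k\|^{p'}\big)^{1/p'}\le\sqrt{1+p/d}\;R_k.\tag{6}$$

### A.1 Bounding the consensus error

The first lemma is a standard push-sum estimate [Nedić and Olshevsky, 2015].

**Lemma 1.** Let $P^{k,s}=P^{k-1}\cdots P^s$. There are $\Psi\ge1$ and $q\in(0,1)$, depending only on $n,B,\omega$, such that for all $i$ and $s<k$,

$$\sum_j\left|P^{k,s}_{ij}/w_i^k-1/n\right|\le\Psi q^{k-s}.$$

*Proof.* Any $nB$ consecutive iterations contain $n-1$ complete windows of Assumption 2. Their product therefore has all entries at least $\bar\omega=\omega^{nB}$. Together with the self-loops, this gives $w_i^k\ge\bar\omega$. It also shows that any two columns of $P^{k,s}$ are within $2(1-\bar\omega)^{\lfloor(k-s)/(nB)\rfloor}$ in $\ell_1$. Finally, $w^k/n=P^{k,s}w^s/n$ is a convex combination of these columns. ∎

**Lemma 2.** The event $\mathcal G=\{\Delta_k\le\beta\text{ for all }k\le K\}$ satisfies $\mathbb E[\mathbf 1_{\mathcal G^c}\mathrm{Err}^p]\le r^p$.

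*Proof.* Unrolling Algorithm 1 gives

$$z_i^k-\bar x^k=-\gamma\sum_{s<k}\sum_j\left(P^{k,s}_{ij}/w_i^k-1/n\right)(g_j^s+\sigma_s\xi_j^s).$$

By (2), $\|g_j^s\|\le J\mu\sigma_s$. Therefore

$$\Delta_k\le\sqrt{h/d}\sum_{s<k}\Psi(qe^h)^{k-s}\Big(M+\sqrt n\max_j\|\xi_j^s\|\Big).\tag{7}$$

If all $\|\xi_j^s\|\le h^{-1/4}$, then $\Delta_k\le\Pi h^{1/4}\le\beta$. Since $\mathbb Ee^{\|\xi_j^s\|^2/4}=2^{d/2}$,

$$\Pr(\mathcal G^c)\le\frac{nT}h\,2^{d/2}\exp(-h^{-1/2}/4).$$

By (5) and (6), $\mathrm{Err}\le R+MR/\sqrt d+\|\Xi_0\|+R\Delta_K$. With (7), this gives $\mathbb E[\mathrm{Err}^{2p}]\le(\Pi R)^{2p}$. Cauchy–Schwarz bounds the required expectation by $(\Pi e^Tr)^p\Pr(\mathcal G^c)^{1/2}$, which is at most $r^p$ for $h\le1/\Pi$. ∎

### A.2 Bounding the spent budget

Define

$$A_k=\alpha h\sum_{s<k}(Y_s+\Delta_s)^2,\qquad\tau=\min\{k:\ k=K,\ \text{or }A_{k+1}>T+H,\ \text{or }\Delta_k>\beta\}.$$

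Since $A_{k+1}$ is $\mathcal F^k$-measurable, $\tau$ is a stopping time.

**Lemma 3.** On $\{k<\tau\}$, clipping changes no gradient at iteration $k$, and

$$\mathbb E\big[e^{pY_{k+1}^2}\mid\mathcal F^k\big]\le\exp\Big(p\big[(1-\alpha h)Y_k^2+h+\Pi h\beta(1+Y_k^2)\big]\Big).\tag{8}$$

*Proof.* We have

$$\|\nabla f_i(z_i^s;j)\|\le LR_s(Y_s+\Delta_s)+\zeta,\qquad J\sigma_s=\frac{M\lambda R_s}{\mu\alpha\sqrt{dh}},\qquad h\sum_{s<K}R_s^{-2}\le\frac1{2r^2}.$$

Minkowski's inequality, the identity $d\alpha=2(d+p)$ and (3) give

$$\Big(\sum_{s\le k}\frac{\|\nabla f_i(z_i^s;j)\|^2}{(J\sigma_s)^2}\Big)^{1/2}\le\frac\mu M\Big(\kappa\sqrt{d\alpha A_{k+1}}+\alpha\sqrt{\frac d2}\frac\zeta{\lambda r}\Big)\le\mu.$$

So the unclipped gradients fit within the budget through iteration $k$.

Let $x^*$ be the nearest point to $\bar x^k$ given by Assumption 4. Put $u=(\bar x^k-x^*)/R_k$ and $v=\bar g^k/(\lambda R_k)$. Since $\|\bar g^k-\nabla f(\bar x^k)\|\le L\beta R_k$ and $\nabla f(x^*)=0$,

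$$\langle u,v\rangle\ge Y_k^2-\kappa\beta Y_k,\qquad\|v\|\le\kappa(Y_k+\beta).$$

Thus $m=u-\alpha hv$ satisfies

$$\|m\|^2\le(1-2\alpha h)Y_k^2+\Pi h\beta(1+Y_k^2).$$

By (5), $Y_{k+1}\le e^h\|m-\sqrt{h/d}\,\xi^k\|$. With $c=2phe^{2h}/d<1$, the Gaussian integral gives

$$\mathbb E\big[e^{pY_{k+1}^2}\mid\mathcal F^k\big]\le(1-c)^{-d/2}\exp\Big(\frac{pe^{2h}}{1-c}\|m\|^2\Big).$$

Here $-\frac d2\log(1-c)\le ph(1+\Pi h)$. Also $e^{2h}/(1-c)\le1+\alpha h+\Pi h^2$, because $\alpha=2+2p/d$. Substituting and using $h\le\beta$ proves (8). ∎

**Lemma 4.** Let $W=R_\tau\exp\big(Y_\tau^2/2+H\mathbf 1_{\tau<K}\big)$. Then $\mathbb E[\mathbf 1_{\Delta_\tau\le\beta}W^p]\le2(e^2r)^p$.

*Proof.* *The case $\tau<K$.* For $k<\tau$ we have $(Y_k+\Delta_k)^2\le Y_k^2+2\beta(1+Y_k^2)$. Put $\beta'=(2\alpha+\Pi)\beta$, with $\Pi$ as in (8). Take $h$ so small that $\beta'\le1$, $\beta'(2T+H)\le1/2$ and $4\alpha h\le1$. By (8),

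$$Z_k=\exp\Big(p\big[Y_k^2+(1-\beta')A_k-(1+\beta')kh\big]\Big),$$

stopped at $\tau$, is a supermartingale. Since $Y_0\le1$, we get $\mathbb EZ_\tau\le e^p$.

On $\{\tau<K,\ \Delta_\tau\le\beta\}$ we have $A_{\tau+1}>T+H$, so $A_\tau\ge T+H-(Y_\tau^2+1)/2$. Hence

$$p^{-1}\log Z_\tau\ge Y_\tau^2/2+T+H-\tau h-1=\log(W/r)-1.$$

This event therefore contributes at most $(e^2r)^p$.

*The case $\tau=K$.* Since $\alpha\ge2$ and $\Pi\beta\le1$, the exponent in (8) is at most $p[(1-h)Y_k^2+2h]$. By Jensen's inequality, $a_k=\mathbb E[\mathbf 1_{\tau\ge k}e^{pY_k^2}]$ satisfies $a_{k+1}\le e^{2ph}a_k^{1-h}$. As $a_0\le e^p$, induction gives $a_K\le e^{2p}$. So this event also contributes at most $(e^2r)^p$. ∎

### A.3 Proof of the main result

It suffices to show that

$$\big(\mathbb E[\mathbf 1_{\mathcal G}\mathrm{Err}^{p'}\mid\mathcal F^\tau]\big)^{1/p'}\le4\sqrt{1+p/d}\;W\,\mathbf 1_{\Delta_\tau\le\beta}.\tag{9}$$

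Indeed, conditional Jensen, Lemmas 2 and 4, and $4e^2<30$ then give the theorem.

On $\mathcal G$, we have $\mathrm{Err}\le D(\bar x^K)+W$, since $\beta R_K\le R_\tau\le W$. Also $D(\bar x^\tau)=R_\tau Y_\tau\le W$.

*General losses.* By (5) and (6),

$$D(\bar x^K)\le D(\bar x^\tau)+\frac M{\sqrt d}R_\tau\mathbf 1_{\tau<K}+\|\Xi_\tau\|\le2W+\|\Xi_\tau\|,$$

where the last step uses the choice of $H$. The second bound in (6) now gives (9).

*Convex losses with $\zeta=0$.* Write $g_{ij}^k=c_{ij}^k\nabla f_i(z_i^k;j)$ with $c_{ij}^k\in[0,1]$. The function $\frac1{nJ}\sum_{i,j}c_{ij}^kf_i(\cdot;j)$ is convex, $L$-smooth and minimized on $X^*$. A gradient step on it with $\gamma\le1/L$ does not increase the distance to any point of $X^*$. So when $\Delta_k\le\beta$,

$$D(\bar x^{k+1})\le\big\|m_k-R_k\sqrt{h/d}\,\xi^k\big\|+e_k,\qquad e_k=\alpha\kappa h\beta R_k,$$

for an $\mathcal F^k$-measurable vector $m_k$ with $\|m_k\|\le D(\bar x^k)$.

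For a unit vector $u$, let $\psi_k(y)=(\mathbb E\|yu-\Xi_k\|^{p'})^{1/p'}$. This function does not depend on $u$. It is even, convex and 1-Lipschitz, and hence nondecreasing for $y\ge0$. By rotation invariance, the $L^{p'}$ norm of $\psi_{k+1}(\|m-R_k\sqrt{h/d}\,\xi^k\|)$ equals $\psi_k(\|m\|)$. Backward induction with Minkowski's inequality therefore gives

$$\Big(\mathbb E\big[\mathbf 1_{\{\Delta_s\le\beta\ \forall s\ge k\}}D(\bar x^K)^{p'}\mid\mathcal F^k\big]\Big)^{1/p'}\le\psi_k(D(\bar x^k))+\sum_{s\ge k}e_s.$$

For small $h$, the last sum is at most $2\alpha\kappa\beta R_k\le R_k$. At $k=\tau$, (6) bounds the right side by $(2+\sqrt{1+p/d})W$. This proves (9). ∎

## B Proof of Theorem 2

Let $\mathbf P_\theta$ be the law of the transcript on $\mathcal D_\theta$, and let $\mathbf Q$ be its law when all losses are zero. Put $\nu=M/\kappa$.

### B.1 Composition across nodes

The next lemma is an instance of concurrent composition [Lyu, 2022; Vadhan and Zhang, 2023]. We include a proof because our messages need not be discrete.

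**Lemma 5.** $\mathbf P_\theta$ and $\mathbf Q$ are $\nu$-close.

*Proof.* The *profile* of a pair $(P,Q)$ is

$$F(t)=\sup_A\{P(A)-tQ(A)\}=\mathbb E_P(1-t\,dQ/dP)_+,\qquad t\ge0,$$

where $dQ/dP$ is the density of the absolutely continuous part. We use three facts [Dong et al., 2022; Zhu, Dong and Wang, 2022].

- Profiles are exactly the convex nonincreasing functions with $F(0)=1$ and $F(t)\ge(1-t)_+$. In particular, a supremum of profiles is a profile.
- A product of two pairs has profile $(F\otimes F')(t)=\mathbb E_{P'}F(t\,dQ'/dP')$. This operation is symmetric and monotone.
- A pair is $a$-close exactly when its profile is at most $G_a$, the profile of $(\mathcal N(a,1),\mathcal N(0,1))$. We have $G_a^{\otimes n}=G_{\sqrt na}$, and the ends of a chain of $m$ pairs that are $\mu$-close are $m\mu$-close.

For a partial transcript $\pi$, let $S_\pi$ be the profile of the remaining messages under the two datasets. Let $U_\pi^i$ be the supremum of the corresponding profiles when only node $i$ uses its two kernels and the other nodes follow an arbitrary rule, the same in both cases. For a complete transcript, all of these equal $(1-t)_+$.

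Suppose node $j$ speaks after $\pi$, with message laws $P_\pi$ and $Q_\pi$. Put $\rho=dQ_\pi/dP_\pi$. Then

$$S_\pi(t)=\mathbb E_{y\sim P_\pi}S_{\pi y}(t\rho(y)),\qquad U^j_\pi(t)=\mathbb E_{y\sim P_\pi}U^j_{\pi y}(t\rho(y)),\qquad U^i_{\pi y}\le U^i_\pi\quad(i\ne j).$$

The last relation holds because sending $y$ is one admissible rule. The middle one is Bellman's equation for a finite-horizon Borel control problem with state $(\pi,t)$ and terminal reward $(1-t)_+$. Such problems have universally measurable value functions and near-optimal policies [Bertsekas and Shreve, 1978, Chapter 8].

We claim that $S_\pi\le\bigotimes_iU_\pi^i$, and argue by backward induction. With $V=\bigotimes_{i\ne j}U^i_\pi$, the induction hypothesis and monotonicity give $S_{\pi y}\le U^j_{\pi y}\otimes V$. Evaluating at $t\rho(y)$, averaging over $y$ and applying Fubini's theorem gives $S_\pi\le U_\pi^j\otimes V$.

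The two datasets differ in $J/\kappa$ losses at each node. At the empty transcript, therefore, $U^i\le G_{J\mu/\kappa}$ for all $i$, and $S\le G_\nu$. ∎

### B.2 Proof of the main result

Draw $\theta$ uniformly from the ball of radius $R$ around $x^0$, and put $X=\|\hat x-\theta\|$. Under $\mathbf Q$, the output is independent of $\theta$. Comparing volumes gives

$$\Pr_{\mathbf Q}(X\le y)\le(y/R)^d,\qquad\text{and hence}\qquad\mathbb E_{\mathbf Q}X^{-s}\le\frac{R^{-s}}{1-s/d}\quad(0<s<d).\tag{10}$$

(i) Let $a=s/(s+p)$, so that $pa=s(1-a)$. The integral $\int dP^a\,dQ^{1-a}$ does not decrease under a randomized map. For $(\mathcal N(\nu,1),\mathcal N(0,1))$ it equals $e^{-a(1-a)\nu^2/2}$. Lemma 5 and Hölder's inequality give

$$e^{-a(1-a)\nu^2/2}\le\mathbb E_\theta\int(X^p\,d\mathbf P_\theta)^a(X^{-s}\,d\mathbf Q)^{1-a}\le\big(\mathbb E_\theta\mathbb E_{\mathbf P_\theta}X^p\big)^a\big(\mathbb E_{\mathbf Q}X^{-s}\big)^{1-a}.$$

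Raise this to the power $1/(ap)$ and apply (10):

$$\big(\mathbb E_\theta\mathbb E_{\mathbf P_\theta}X^p\big)^{1/p}\ge R\,(1-s/d)^{1/s}\exp\Big(-\frac{\nu^2}{2(s+p)}\Big).$$

Choose $s=d(1+T_p)/(2+T_p)\ge d/2$. Then $(1-s/d)^{1/s}\ge(2+T_p)^{-2/d}$, and

$$\frac{\nu^2}{2(s+p)}\le T_p\,\frac{2+T_p}{1+T_p}\le T_p+1.$$

(ii) By (10), some $\theta$ has $\mathbf Q(X\le Re^{-t})\le e^{-dt}$. Lemma 5 and the Neyman–Pearson lemma give

$$1-\delta\le\Phi\big(\Phi^{-1}(e^{-dt})+\nu\big),$$

which is the claim. ∎

## C Proofs of Corollaries 1 and 2

*Corollary 1.* The lower bound is Theorem 2(i) with $p=2$. For the upper bound, apply Theorem 1 with $p=2$ and $T=T^*-H$, or output $x^0$ if $T^*\le H$. The error is at most $90Re^{H-T^*}$. Finally, $M/\sqrt d\le\kappa\sqrt{6T^*}$. ∎

*Corollary 2.* Necessity follows from Theorem 2(ii), since $\Phi^{-1}(1-e^{-y})=\sqrt{2y}+O(1)$ for $y\ge\log2$. For sufficiency, put

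$$\ell=\log(3/\delta),\qquad p=\sqrt{d\ell/t},\qquad\chi=1+p/d,\qquad T=t\chi+\log(30\sqrt\chi).$$

Since $t\chi=t+\ell/p$, Theorem 1 and Markov's inequality give $\Pr(\mathrm{Err}>Re^{-t})\le3e^{-\ell}=\delta$, provided that (3) holds. For fixed $\eta>0$, take

$$M=(1+\eta)\kappa\chi\sqrt{2dt}=(1+\eta)\kappa\big(\sqrt{2dt}+\sqrt{2\ell}\big).$$

Then $T+H=t\chi+O(\log(t\chi))$. The right side of (3) is thus $(1+o(1))\kappa\chi\sqrt{2dt}$, uniformly in $d$ and $\delta$. So (3) holds for large $t$. ∎

## D Proof of Theorem 3

Let $X=\langle\hat x-\theta,x^0-\theta\rangle/R$ and $r^2=\mathbb EX^2$. It suffices to bound $r$ from below, and we may assume $r\le R/2$.

On $\mathcal D_\theta$ we have $\|g_i^k\|\le C_k/\kappa$. List the pairs $l=(k,i)$ with $a_{ki}\ne0$ in order of time. Put $s_l=|a_{ki}|\sigma_k$ and $m_l=C_k/(\kappa\sigma_k)$. Then

$$X=R+\sum_ls_l(\xi_l+m_lu_l),\qquad\sum_lm_l^2\le\nu^2,$$

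where the $\xi_l$ are independent standard normals and the $u_l\in[-1,1]$ are predictable. Let $S=\sum_ls_l^2$. From $r\ge\mathbb EX\ge R-\nu\sqrt S$, we get $S\ge R^2/(4\nu^2)$.

Realize the $s_l\xi_l$ as consecutive increments of a Brownian motion on $[0,S]$, and spread each drift $s_lm_lu_l$ evenly over its interval. Let $b(v)=m_l/s_l$ when $S-v$ lies in the $l$-th interval. The drift accumulated after time $S-v$ is at most $I(v)=\int_0^vb$ in absolute value. Hardy's inequality gives

$$\int_0^S\frac{I(v)^2}{v}\,\frac{dv}v\le4\int_0^Sb^2\le4\nu^2.\tag{11}$$

Condition on the process up to time $S-v$. Suppose the remaining Brownian increment has the sign of the current value and has size at least $\sqrt v+I(v)$. Then $|X|\ge\sqrt v$. Since $1-\Phi(y)\ge\frac13e^{-(y+1)^2/2}$ for $y\ge0$,

$$r^2\ge\frac v3\exp\Big(-\frac12\big(2+I(v)/\sqrt v\big)^2\Big).$$

In particular $r>0$. Put $U=\log(S/(3r^2))$ and suppose first that $U>0$. On $[3r^2,S]$ we have

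$$\sqrt{2\log(v/(3r^2))}\le2+I(v)/\sqrt v.$$

Taking norms in $L^2(dv/v)$ and using (11) gives $U\le2\sqrt U+2\nu$. Hence $U/2\le1+\nu+\sqrt{1+2\nu}$, which also holds when $U\le0$. Therefore

$$r=\sqrt{S/3}\;e^{-U/2}\ge\frac{R}{\sqrt{12}\,e\,\nu}\exp\big(-\nu-\sqrt{1+2\nu}\big).$$

Since $\sqrt{12}\,e<10$, the theorem follows. ∎

## E Proof of Proposition 1

This is the known argument for Gaussian privacy filters [Smith and Thakurta, 2022; Koskela et al., 2023]. Fix a node $i$, a sample $j$ and a rule for the other nodes. Given the past transcript, the message of node $i$ is equivalent to $g_i^k+\sigma_k\xi_i^k$.

The transcript determines every $z_i^k$. Each counter depends only on these points and on its own loss. Consequently, replacing loss $j$ by zero shifts the conditional mean of the release by $\sigma_ka_k$, where $a_k=g_{ij}^k/(J\sigma_k)$ is a function of the past transcript. By (2), $\sum_k\|a_k\|^2\le\mu^2$.

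Append one artificial Gaussian release whose shift brings this sum to exactly $\mu^2$. Under the dataset with the zero loss, the log-likelihood ratio is $X-\mu^2/2$, where $X=\sum_k\langle a_k,\xi_i^k\rangle$ includes the appended term. Iterated conditioning gives $\mathbb E\,e^{sX-s^2\mu^2/2}=1$ for all real $s$, so $X\sim\mathcal N(0,\mu^2)$.

The likelihood ratio thus has the same law as that of $\mathcal N(\mu,1)$ against $\mathcal N(0,1)$. Hence the extended transcripts are $\mu$-close, and discarding the artificial release preserves this. ∎
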